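# Optimal Distributed Learning with Compressed Stochastic Gradient Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A worker in a distributed training system spends two resources: stochastic gradients and compressed messages. The DIANA method of Mishchenko, Gorbunov, Takáč and Richtárik solves regularized strongly convex problems with heterogeneous data, noisy gradients and independent unbiased compression. Its successors are known to be optimal when the gradients are exact, and nearly optimal when the compressors may be dependent. We determine the minimax complexity of the original setting up to absolute constants. With $B$ gradients and $M$ messages on each of $n$ workers, the optimal error is an exponentially decaying term plus
$$\frac{\sigma^2}{n\mu B}\Big(1+\frac{\omega\sqrt\kappa}{M}\Big).$$
Here $\sigma^2$ is the gradient variance, $\omega$ the compression variance, $\mu$ the strong convexity constant and $\kappa$ the condition number. The upper bound comes from a new accelerated server update for DIANA. The lower bound holds for all randomized synchronous algorithms. We also treat the convex case.

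## 1 Introduction

When a model is trained on data held by many machines, each machine samples gradients of its own loss and sends a compressed summary to a server. Both operations are inexact, and their errors interact. The variance of a compressor grows with the norm of its input, so compressing a noisy gradient amplifies the noise. We ask how much of this amplification is unavoidable.

**Compression of gradient differences.** DIANA [1] compresses the difference between a gradient and a learned shift. Its main theorem [1, Theorem 4.4], extended to general unbiased compressors in [2], gives linear convergence to a neighborhood of the solution. The number of iterations is $\tilde O(\omega+(1+\omega/n)\kappa)$, and the squared radius of the neighborhood is proportional to $(1+\omega)\sigma^2$.

**Acceleration with exact gradients.** ADIANA [3] accelerates DIANA, using two compressed vectors per iteration. He, Huang and Yuan [4] sharpened its analysis to $\tilde O(\omega+(1+\omega/\sqrt n)\sqrt\kappa)$ rounds and proved a matching lower bound for linear-span algorithms. 2Direction [5] also compresses the downlink and separates local from global smoothness, but its rate contains further terms such as $\omega^{3/4}n^{-1/4}\sqrt\kappa$. All of these results assume $\sigma=0$.

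**Compression with noisy gradients.** NEOLITHIC [6] and error feedback methods [7, 8] remove $\omega$ from the leading noise term. Their analyses do not use independence of the compressors, and without independence $(1+\omega)\sqrt\kappa$ rounds are needed however large $n$ is [6]. Iosub and Levy [9] obtain an $\omega$-free leading term for convex problems with smooth sample losses. Their rate is not accelerated, and they use periodic uncompressed rounds for heterogeneous data.

The closest precedent for our trade-off is Shadowheart SGD [10]. For nonconvex problems with identical data on all workers, it finds a geometric-mean interaction between sampling and compression, and proves it necessary for a class of methods that query only at points computed by the server. See [11] for nonconvex extensions. To our knowledge, the optimal rate in the setting of [1] has remained open.

**The problem.** We consider
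$$\min_{x\in\mathbb R^d}F(x):=f(x)+R(x),\qquad f:=\frac1n\sum_{i=1}^nf_i,\tag{1}$$
where only worker $i$ can access $f_i$, and $R$ is a proper closed convex function known to the server. The functions $f_i$ may be arbitrarily dissimilar.

**Notation.** Norms are Euclidean, $x^*$ solves (1), and $F^*=F(x^*)$. We write $L$ for the smoothness constant of $f$ and $L_{\max}$ for that of the $f_i$. For a target accuracy $\varepsilon$, set
$$\kappa=\frac L\mu,\qquad \hat L=\mu+\frac{L_{\max}}n,\qquad \hat\kappa=\frac{\hat L}\mu,\qquad S=\frac{\sigma^2}{n\mu\varepsilon}.$$
The symbols $\lesssim,\gtrsim,O,\Theta$ hide absolute constants only, while $\tilde O$ also hides logarithms. A *round* consists of at most one stochastic gradient and one compressed message per worker.

## 2 Contributions

**Table 1.** Rounds needed for accuracy $\varepsilon$ when $L=L_{\max}$, with logarithms omitted. For DIANA the error is $\mu\|x-x^*\|^2$; elsewhere it is $F(x)-F^*$.

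| result | rounds | scope |
|---|---|---|
| DIANA [1] | $\omega+(1+\frac\omega n)\kappa+(1+\omega)S$ | any $\sigma$, any $R$ |
| ADIANA, as analyzed in [4] | $\omega+(1+\frac\omega{\sqrt n})\sqrt\kappa$ | $\sigma=0$, $R=0$ |
| NEOLITHIC [6] | $(1+\omega)\sqrt\kappa+S$ | $R=0$, independence not needed |
| lower bound [4] | $\omega+(1+\frac\omega{\sqrt n})\sqrt\kappa$ | linear-span algorithms |
| **T-DIANA (new)** | $\omega+(1+\frac\omega{\sqrt n})\sqrt\kappa+S+\sqrt{\omega\sqrt\kappa S}$ | any $\sigma$, any $R$ |
| **lower bound (new)** | the same | all randomized algorithms |

◇ **T-DIANA.** We accelerate DIANA by changing only the server's update, which now pulls toward a trailing average of past iterates (Algorithm 1). One gradient and one message per iteration suffice for acceleration (Theorem 4.2, Corollary 4.3).

◇ **The optimal rate.** Starting from error $\varepsilon_0$, the minimax number of rounds is
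$$\Theta\Big(\big(\sqrt\kappa+\omega\sqrt{\hat\kappa}\big)\log\frac{\varepsilon_0}{\varepsilon}+S+\sqrt{\omega\sqrt\kappa\,S}\Big)\tag{2}$$
(Corollaries 4.5 and 5.3). Up to constants, this is never worse than the earlier upper bounds in Table 1. If $L=L_{\max}$, $\min\{n,\kappa\}\ge\omega^2$ and $S=\sqrt\kappa$, it is smaller by a factor $\sqrt\omega$, up to the logarithm, than both the rate of NEOLITHIC and any rate containing $(1+\omega)S$.

◇ **The full trade-off between samples and messages.** Our bounds match for every pair of budgets $(B,M)$ (Theorems 4.4 and 5.2). Besides a separate constraint on each budget, there is exactly one joint constraint, $BM\gtrsim\omega\sqrt\kappa S$. The lower bound allows local steps, adaptive schedules and arbitrary encodings.

◇ **The convex case.** We obtain the corresponding rates for $\mu=0$ (Theorem 6.1). With exact gradients, they replace the $\omega\varepsilon^{-1/3}$ term of [4] by the $\omega\log(1/\varepsilon)$ term that appears in the lower bound of [4].

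## 3 The Algorithm

We begin with the two sources of randomness. Every call of an oracle or a compressor uses fresh independent randomness.

**Assumption 3.1 (Stochastic gradients).** Called at $x$, the oracle of worker $i$ returns a vector $g$ with $\mathbf Eg=\nabla f_i(x)$ and $\mathbf E\|g-\nabla f_i(x)\|^2\le\sigma_i^2$. We put $\sigma^2=\frac1n\sum_i\sigma_i^2$.

**Assumption 3.2 (Compression).** For all $v\in\mathbb R^d$, we have $\mathbf E\,\mathcal C(v)=v$ and $\mathbf E\|\mathcal C(v)-v\|^2\le\omega\|v\|^2$.

**Quantization.** By [1, Lemmas 4.3 and B.2], block $p$-quantization with blocks of size at most $\tilde d$ satisfies Assumption 3.2. For $p=1,2,\infty$ one may take $\omega=\tilde d-1$, $\sqrt{\tilde d}-1$ and $(\sqrt{\tilde d}-1)/2$, respectively.

**Proximal step.** We write $\operatorname{prox}_{\gamma R}(u)$ for the minimizer of $\gamma R(v)+\frac12\|v-u\|^2$ over $v$.

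---

**Algorithm 1: T-DIANA (DIANA with a trailing anchor)**

*Input:* stepsize $\gamma>0$, point $x^0\in\operatorname{dom}R$, shifts $h_i^0$ with average $h^0$, and positive integers $b_k,m_k$.

Set $z^0=w^0=x^0$ and
$$\theta=\sqrt{\gamma\mu},\qquad\alpha=\sqrt{2\gamma\hat L},\qquad\tau=\alpha-\frac\theta2,\qquad\tilde\gamma=\frac{\theta}{\mu(1+\theta)}.$$

For $k=0,1,\dots$:

1. The server broadcasts $y^k=\theta z^k+\tau w^k+(1-\theta-\tau)x^k$.
2. Worker $i$ averages $b_k$ oracle calls at $y^k$ to get $g_i^k$, and sets $\Delta_i^k=g_i^k-h_i^k$.
3. Worker $i$ sends $m_k$ independent compressions of $\Delta_i^k$. With $\hat\Delta_i^k$ their average, it sets $h_i^{k+1}=h_i^k+\alpha\hat\Delta_i^k$.
4. The server forms $\hat\Delta^k=\frac1n\sum_i\hat\Delta_i^k$, $\ \hat g^k=h^k+\hat\Delta^k$ and $h^{k+1}=h^k+\alpha\hat\Delta^k$.
5. $z^{k+1}=\operatorname{prox}_{\tilde\gamma R}\big(\frac{z^k+\theta y^k}{1+\theta}-\tilde\gamma\hat g^k\big)$.
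6. $x^{k+1}=y^k+\theta(z^{k+1}-z^k)$ and $w^{k+1}=(1-\alpha)w^k+\alpha x^k$.

---

**The trailing anchor.** A DIANA shift is a noisy exponential moving average of past gradients. The anchor $w^k$ averages past iterates at the same rate $\alpha$. As a result, the pull toward $w^k$ produces exactly the Bregman divergences needed to pay for the staleness of the shifts.

**Relation to earlier methods.** For $b_k=m_k=1$, lines 2–4 are those of DIANA. The pull toward an anchor is the negative momentum of Katyusha [12], also used in [3, 5, 13]. ADIANA refreshes its anchor at random times and trains the shifts on a second gradient taken at the anchor. No gradient is ever evaluated at our $w^k$. Averaging several compressions of one minibatch gradient is taken from [10].

## 4 Theory: Strongly Convex Case

**Assumption 4.1.** Each $f_i$ is convex with $L_{\max}$-Lipschitz gradient. The average $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $L\le L_{\max}\le nL$.

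The last condition loses no generality, because the smallest valid constants satisfy it. We measure the error of a point and a set of shifts by
$$\mathcal E(x,h)=F(x)-F^*+\frac1{n^2\hat L}\sum_{i=1}^n\|h_i-\nabla f_i(x)\|^2,\qquad\mathcal E^k=\mathcal E\big(x^k,(h_i^k)_i\big).\tag{3}$$

For a scalar or vector function $\phi$, define its trailing average by
$$\mathrm{Av}^0[\phi]=\phi(x^0),\qquad \mathrm{Av}^{k+1}[\phi]=(1-\alpha)\mathrm{Av}^k[\phi]+\alpha\phi(x^k).$$
This is a convex combination of past values of $\phi$, and $w^k=\mathrm{Av}^k[\mathrm{id}]$. Our Lyapunov function is
$$V^k=\delta^k+W^k+(1+\theta)Z^k+cH^k,\qquad c=\frac1{2n\hat L},\tag{4}$$
where
$$\delta^k=F(x^k)-F^*,\qquad W^k=\mathrm{Av}^k[F-F^*],$$
$$Z^k=\frac\mu2\|z^k-x^*\|^2,\qquad H^k=\frac1n\sum_i\big\|h_i^k-\mathrm{Av}^k[\nabla f_i]\big\|^2.$$

**Theorem 4.2.** *Let Assumptions 3.1, 3.2 and 4.1 hold with $\mu>0$. Suppose $\gamma\le\frac1{25L}$ and $m_k\ge8\alpha\omega$ for all $k$. Then for every $N\ge0$,*
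$$\mathbf EV^N\le\Big(1-\frac\theta2\Big)^NV^0+\frac{2\gamma\sigma^2}n\sum_{k=0}^{N-1}\Big(1-\frac\theta2\Big)^{N-1-k}\frac1{b_k}\Big(1+\frac\omega{m_k}\Big).\tag{5}$$
*Moreover, $V^0\le3.2\,\mathcal E^0$ and $\mathcal E^N\le7V^N$.*

Thus $V^N$ controls the objective gap, the distance to $x^*$ and the error of the shifts.

**Proof sketch.** One accelerated step yields two negative Bregman terms, one comparing $y^k$ with $x^k$ and one comparing $y^k$ with the trail of past iterates. The first pays for training the shifts at $y^k$ rather than at $x^k$. The second pays for the compression variance.

**Corollary 4.3.** *Take $b_k=m_k=1$ and $\gamma\le\min\{\frac1{25L},\frac1{128\omega^2\hat L}\}$. Then*
$$\mathbf EV^N\le\Big(1-\frac\theta2\Big)^NV^0+\frac{4\theta(1+\omega)\sigma^2}{n\mu}.$$
*For the largest such $\gamma$, we have $2/\theta\le\max\{10\sqrt\kappa,\,23\,\omega\sqrt{\hat\kappa}\}$.*

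This is an accelerated form of [1, Theorem 4.4] in which the workers do the same work per iteration. For $\sigma=0$ and $L=L_{\max}$ it recovers the rate of [4]. The factor $1+\omega$ still multiplies the noise, and we remove it next.

### 4.1 Increasing batches

For positive integer budgets $B$ and $M$, let
$$\Gamma=\min\Big\{\frac B{\sqrt\kappa},\ \frac M{\sqrt\kappa+\omega\sqrt{\hat\kappa}}\Big\}.\tag{6}$$
We keep the stepsize large and spend both budgets at a geometrically increasing pace, in the spirit of multistage stochastic methods [14].

**Theorem 4.4.** *Let Assumptions 3.1, 3.2 and 4.1 hold with $\mu>0$. Set $\gamma=\frac1{25L}$, $\underline m=\max\{1,\lceil8\alpha\omega\rceil\}$, $N=\lfloor\min\{\frac B2,\frac M{2\underline m}\}\rfloor$, and*
$$\nu_k=\frac\theta8\Big(1-\frac\theta8\Big)^{N-1-k},\qquad b_k=\Big\lceil\frac{B\nu_k}2\Big\rceil,\qquad m_k=\max\Big\{\underline m,\Big\lceil\frac{M\nu_k}2\Big\rceil\Big\}.$$
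*In $N$ iterations each worker uses at most $B$ gradients and $M$ messages, and*
$$\mathbf EF(x^N)-F^*\le\mathbf EV^N\le4\mathcal E^0e^{-\Gamma/60}+\frac{128\sigma^2}{n\mu B}\Big(1+\frac{80\,\omega\sqrt\kappa}M\Big).\tag{7}$$

The schedule does not depend on $\sigma$ or $\mathcal E^0$. One may start from $h_i^0=0$, so no worker ever sends an uncompressed vector.

**Corollary 4.5.** *Let $\mathcal E^0\le\varepsilon_0$, $\varepsilon\le\varepsilon_0/2$ and $\Lambda=\log(\varepsilon_0/\varepsilon)$. Then $\mathbf E\mathcal E^N\le\varepsilon$ provided that*
$$B\gtrsim\sqrt\kappa\,\Lambda+S,\qquad M\gtrsim\big(\sqrt\kappa+\omega\sqrt{\hat\kappa}\big)\Lambda,\qquad BM\gtrsim\omega\sqrt\kappa\,S\tag{8}$$
*with large enough absolute constants. In particular, the number of rounds in (2) suffices.*

**Table 2.** Rounds needed when $\omega\ge1$ and $\omega\sqrt{\hat\kappa}\lesssim\sqrt\kappa$, with logarithms omitted.

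| noise level | no compression | T-DIANA | NEOLITHIC |
|---|---|---|---|
| $S\le\sqrt\kappa/\omega$ | $\sqrt\kappa$ | $\sqrt\kappa$ | $\omega\sqrt\kappa$ |
| $\sqrt\kappa/\omega\le S\le\omega\sqrt\kappa$ | $\sqrt\kappa+S$ | $\sqrt{\omega\sqrt\kappa S}$ | $\omega\sqrt\kappa$ |
| $S\ge\omega\sqrt\kappa$ | $S$ | $S$ | $S$ |

**When compression is free.** In the regime of Table 2, compression costs only a constant factor in rounds when the noise is very small or very large. In between it costs up to a factor $\sqrt\omega$. The next section shows that no algorithm avoids this cost.

## 5 Theory: Lower Bound

**Definition 5.1.** A *$(B,M)$-algorithm* performs at most $B$ computation steps and $M$ communication steps, in an order that the server chooses adaptively.

- In a computation step, every worker calls its oracle once, at a point of its own choice.
- In a communication step, every worker chooses a vector in $\mathbb R^d$, and the server receives its compression.

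All parties share a random seed, and the workers see for free everything the server has seen. Every choice, including the server's final output $\hat x$, is an arbitrary measurable function of what the chooser has seen.

We use the *erasure compressor* $\mathcal C(v)=(1+\omega)\chi v$ with $\chi\sim\mathrm{Be}(\frac1{1+\omega})$. It satisfies Assumption 3.2.

**Theorem 5.2.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $n\ge2$, $\omega,\sigma\ge0$, $\varepsilon_0>0$, $B,M\ge1$ and $0<20\mu\le L\le L_{\max}\le nL$, and let $d$ be large enough in terms of these parameters. For every $(B,M)$-algorithm using the erasure compressor, there is an instance satisfying Assumptions 3.1 and 4.1, with $R=0$, every $f_i$ $\mu$-strongly convex and $\mathcal E(0,0)\le\varepsilon_0$, on which*
$$\mathbf EF(\hat x)-F^*\ge c_1\min\Big\{\varepsilon_0,\ \varepsilon_0e^{-214\Gamma}+\frac{\sigma^2}{n\mu B}\Big(1+\frac{\omega\sqrt\kappa}M\Big)\Big\}.\tag{9}$$

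**Proof sketch.** The hard function is a chain, about $\sqrt\kappa$ links of which must be discovered in order. An oracle call reveals the next link with probability $q\approx\sqrt\kappa/(nS)$, and a message gets through with probability $1/(1+\omega)$. The server advances only when both happen to the same worker. It can afford about $B/\sqrt\kappa$ calls and $M/\sqrt\kappa$ messages per link, so it needs
$$n\cdot\frac{qB}{\sqrt\kappa}\cdot\frac M{(1+\omega)\sqrt\kappa}\gtrsim1.$$
This gives the product constraint in (8).

**Origin of the construction.** The chain is Nesterov's [15], split into odd and even links as in [16]. Flat regions combined with random directions come from [17], the Bernoulli oracle from [18], and links of bounded slope from [19]. Slowing a chain by a compressor appears in [4, 6], and the race between discovery and transmission appears in [10]. We write each link as a smoothed maximum of a linear function and a small multiple of a smoothed norm, which keeps it convex while handling queries of arbitrary size.

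**Corollary 5.3.** *In the setting of Theorem 5.2, let $\varepsilon\le c_1^2\varepsilon_0$. An algorithm with expected error at most $\varepsilon$ on all these instances must satisfy (8) with suitable absolute constants. Hence (2) is the minimax number of rounds.*

**Samples versus messages.** Suppose $S\ge\sqrt\kappa\Lambda$. A sample-optimal method has $B=O(S)$, so it must send $M\gtrsim\omega\sqrt\kappa$ messages. Up to the logarithm, it therefore gains nothing from the independence of the compressors. Any further saving in messages must be paid for by the same factor in samples.

## 6 Theory: Convex Case

For $\mu=0$ we run T-DIANA on a sequence of regularized problems, following the reduction of [20] and carrying the shifts from one problem to the next. Suppose $\|x^0-x^*\|\le D$, and put
$$\kappa_\varepsilon=\frac{LD^2}\varepsilon,\qquad S_\varepsilon=\frac{\sigma^2D^2}{n\varepsilon^2},$$
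$$\Lambda_0=\log\Big(2+\frac{F(x^0)-F^*+\frac1{n^2L}\sum_i\|h_i^0-\nabla f_i(x^0)\|^2}{LD^2}\Big).$$

**Theorem 6.1.** *Let Assumptions 3.1, 3.2 and 4.1 hold with $\mu=0$, and let $\varepsilon\le LD^2$. Restarted T-DIANA finds $\hat x$ with $\mathbf EF(\hat x)-F^*\le\varepsilon$ using $B$ gradients and $M$ messages per worker, provided that*
$$B\gtrsim\sqrt{\kappa_\varepsilon}+S_\varepsilon+\Lambda_0,\qquad BM\gtrsim\omega\sqrt{\kappa_\varepsilon}\,S_\varepsilon,$$
$$M\gtrsim\sqrt{\kappa_\varepsilon}+\omega\sqrt{\frac{L_{\max}D^2}{n\varepsilon}}+\omega\log\kappa_\varepsilon+(1+\omega)\Lambda_0.$$
*If $n\ge2$ and $\kappa_\varepsilon$ exceeds an absolute constant, all terms other than those containing $\Lambda_0$ or $\log\kappa_\varepsilon$ are necessary in the sense of Section 5.*

For $\sigma=0$, $R=0$, $L=L_{\max}$ and $h_i^0=\nabla f_i(x^0)$, this gives $O(\omega\log(2\kappa_\varepsilon)+(1+\omega/\sqrt n)\sqrt{\kappa_\varepsilon})$ rounds. The bound in [4] has $\omega\kappa_\varepsilon^{1/3}$ in place of the first term. The bound in [5] has a logarithmic first term but a larger second term.

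## 7 Discussion

Conditions (8) describe, up to absolute constants, all budgets with which the strongly convex problem of [1] can be solved under Assumptions 3.1 and 3.2.

The lower bound is a worst case over compressors and dimensions, for synchronous communication and an oracle that draws a fresh sample at each call. It does not rule out faster methods for a particular quantizer, for smooth sample losses, or for workers that decide individually when to transmit. It counts messages, and we do not prove a corresponding bound in bits. We have not optimized the constants or tested the method numerically.

## Appendix A. Basic Identities and Inequalities

**Bregman divergence.** Let $\mathcal D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. By [15, Theorem 2.1.5], a convex function $f_i$ with $L_{\max}$-Lipschitz gradient satisfies
$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L_{\max}\big(f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\big).$$
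Averaging over $i$ gives
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L_{\max}\mathcal D(x,y).\tag{10}$$
Strong convexity and $-\nabla f(x^*)\in\partial R(x^*)$ give
$$\frac\mu2\|x-x^*\|^2\le\mathcal D(x,x^*)\le F(x)-F^*.\tag{11}$$

**Parameters.** Since $\mu\le\hat L\le2L$, the condition $\gamma\le\frac1{25L}$ implies $\theta\le\frac15$ and $\theta\le\alpha\le\frac25$. Together with the definitions of $\tau$ and $c$, this yields
$$\tau\ge\frac\alpha2,\qquad1-\theta-\tau\ge\frac12\ge\alpha,\qquad c\alpha^2=\frac\gamma n,\qquad cL_{\max}\le\frac12.\tag{12}$$

## Appendix B. Compression Lemmas

Let $\mathbf E_k$ denote expectation conditional on everything before iteration $k$. Put
$$\xi_i^k=h_i^k+\hat\Delta_i^k-\nabla f_i(y^k),\qquad\xi^k=\frac1n\sum_i\xi_i^k=\hat g^k-\nabla f(y^k),\qquad Q^k=\frac1n\sum_i\mathbf E_k\|\xi_i^k\|^2,$$
$$\mathcal D^k=\mathcal D(x^k,y^k),\qquad\bar{\mathcal D}^k=\mathrm{Av}^k[\mathcal D(\cdot,y^k)],\qquad\Sigma_k=\Big(1+\frac\omega{m_k}\Big)\frac{\sigma^2}{b_k}.$$

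**Lemma B.1.** *We have $\mathbf E_k\xi_i^k=0$, $\ \mathbf E_k\|\xi^k\|^2=Q^k/n$, and*
$$Q^k\le\frac\omega{m_k}\big(2H^k+4L_{\max}\bar{\mathcal D}^k\big)+\Sigma_k.$$

*Proof.* Write $\xi_i^k=(\hat\Delta_i^k-\Delta_i^k)+(g_i^k-\nabla f_i(y^k))$. The second summand is centered, and the first is centered given $g_i^k$. The vectors $\xi_i^k$ are conditionally independent, which gives the two identities. Also,
$$\mathbf E_k\|\xi_i^k\|^2\le\frac\omega{m_k}\mathbf E_k\|\Delta_i^k\|^2+\frac{\sigma_i^2}{b_k}\le\frac\omega{m_k}\|\nabla f_i(y^k)-h_i^k\|^2+\Big(1+\frac\omega{m_k}\Big)\frac{\sigma_i^2}{b_k}.$$
Add and subtract $\mathrm{Av}^k[\nabla f_i]$ inside the norm. Jensen's inequality and (10) then give
$$\frac1n\sum_i\|\nabla f_i(y^k)-h_i^k\|^2\le2H^k+\frac2n\sum_i\mathrm{Av}^k\big[\|\nabla f_i(\cdot)-\nabla f_i(y^k)\|^2\big]\le2H^k+4L_{\max}\bar{\mathcal D}^k.\qquad\square$$

**Lemma B.2.** $\ \mathbf E_kH^{k+1}\le(1-\alpha)H^k+2\alpha L_{\max}\mathcal D^k+\alpha^2Q^k$.

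*Proof.* Let $e_i^k=h_i^k-\mathrm{Av}^k[\nabla f_i]$. Since $h_i^{k+1}=(1-\alpha)h_i^k+\alpha\nabla f_i(y^k)+\alpha\xi_i^k$, we have
$$e_i^{k+1}=(1-\alpha)e_i^k+\alpha\big(\nabla f_i(y^k)-\nabla f_i(x^k)\big)+\alpha\xi_i^k.$$
The last term is centered, and the others are determined before iteration $k$. By convexity of the squared norm,
$$\mathbf E_k\|e_i^{k+1}\|^2\le(1-\alpha)\|e_i^k\|^2+\alpha\|\nabla f_i(y^k)-\nabla f_i(x^k)\|^2+\alpha^2\mathbf E_k\|\xi_i^k\|^2.$$
Average over $i$ and apply (10). $\square$

## Appendix C. Proof of Theorem 4.2

**One step.** Define the convex function
$$\ell(u)=f(y^k)+\langle\nabla f(y^k),u-y^k\rangle+R(u)=F(u)-\mathcal D(u,y^k).$$
Then $\ell(x^k)=F^*+\delta^k-\mathcal D^k$, and Jensen's inequality gives $\ell(w^k)\le F^*+W^k-\bar{\mathcal D}^k$.

Lines 1 and 6 show that $x^{k+1}=\theta z^{k+1}+\tau w^k+(1-\theta-\tau)x^k$. By smoothness,
$$\mathcal D(x^{k+1},y^k)\le\frac{L\theta^2}2\|z^{k+1}-z^k\|^2\le\frac\mu4\|z^{k+1}-z^k\|^2.$$
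Convexity of $\ell$ therefore yields
$$\delta^{k+1}\le\theta\big(\ell(z^{k+1})-F^*\big)+\tau(W^k-\bar{\mathcal D}^k)+(1-\theta-\tau)(\delta^k-\mathcal D^k)+\frac\mu4\|z^{k+1}-z^k\|^2.\tag{13}$$

By line 5, $z^{k+1}$ minimizes the $\mu(1+\theta)$-strongly convex function
$$\psi(z)=\theta\Big(\ell(z)+\langle\xi^k,z\rangle+\frac\mu2\|z-y^k\|^2\Big)+\frac\mu2\|z-z^k\|^2.$$
Hence $\psi(z^{k+1})+(1+\theta)Z^{k+1}\le\psi(x^*)$. Strong convexity of $f$ gives $\ell(x^*)+\frac\mu2\|x^*-y^k\|^2\le F^*$. Dropping the nonnegative term $\frac{\theta\mu}2\|z^{k+1}-y^k\|^2$, we obtain
$$\theta\big(\ell(z^{k+1})-F^*\big)+\frac\mu2\|z^{k+1}-z^k\|^2+(1+\theta)Z^{k+1}\le Z^k-\theta\langle\xi^k,z^{k+1}-x^*\rangle.\tag{14}$$
Since $\theta^2/\mu=\gamma$, Young's inequality gives
$$-\theta\langle\xi^k,z^{k+1}-z^k\rangle\le\gamma\|\xi^k\|^2+\frac\mu4\|z^{k+1}-z^k\|^2.$$
Also $\mathbf E_k\langle\xi^k,z^k-x^*\rangle=0$. Adding (13) and (14) and using Lemma B.1, we get
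$$\mathbf E_k\big[\delta^{k+1}+(1+\theta)Z^{k+1}\big]\le(1-\theta-\tau)(\delta^k-\mathcal D^k)+\tau(W^k-\bar{\mathcal D}^k)+Z^k+\frac\gamma nQ^k.\tag{15}$$

**Contraction.** Add to (15) the identity $W^{k+1}=(1-\alpha)W^k+\alpha\delta^k$ and $c$ times Lemma B.2. Using $\tau=\alpha-\theta/2$ and $c\alpha^2=\gamma/n$,
$$\begin{aligned}\mathbf E_kV^{k+1}\le{}&\Big(1-\frac\theta2\Big)(\delta^k+W^k)+Z^k+(1-\alpha)cH^k\\&-(1-\theta-\tau-2\alpha cL_{\max})\mathcal D^k-\tau\bar{\mathcal D}^k+2c\alpha^2Q^k.\end{aligned}$$
Lemma B.1, the condition $\omega/m_k\le\frac1{8\alpha}$ and (12) give
$$2c\alpha^2Q^k\le\frac\alpha2cH^k+\frac\alpha2\bar{\mathcal D}^k+\frac{2\gamma}n\Sigma_k.$$
By (12), the resulting coefficients of $\mathcal D^k$ and $\bar{\mathcal D}^k$ are nonpositive. Moreover, $1-\frac\alpha2\le1-\frac\theta2$ and $1\le(1-\frac\theta2)(1+\theta)$. Thus
$$\mathbf E_kV^{k+1}\le\Big(1-\frac\theta2\Big)V^k+\frac{2\gamma}n\Sigma_k,$$
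and (5) follows by induction.

**Comparison with $\mathcal E$.** We have $W^0=\delta^0$, and $Z^0\le\delta^0$ by (11). Since $\mathcal E^0=\delta^0+2cH^0$, it follows that $V^0\le3.2\,\mathcal E^0$.

For the other direction, write
$$h_i^k-\nabla f_i(x^k)=e_i^k+\big(\mathrm{Av}^k[\nabla f_i]-\nabla f_i(x^*)\big)+\big(\nabla f_i(x^*)-\nabla f_i(x^k)\big).$$
Jensen's inequality and (10)–(12) give
$$\mathcal E^k\le\delta^k+6c\big(H^k+2L_{\max}W^k+2L_{\max}\delta^k\big)\le7V^k.\qquad\square$$

## Appendix D. Proofs of Corollary 4.3, Theorem 4.4 and Corollary 4.5

*Proof of Corollary 4.3.* The bound on $\gamma$ gives $8\alpha\omega\le1$, so Theorem 4.2 applies. The geometric weights in (5) sum to at most $2/\theta$, and $\gamma/\theta=\theta/\mu$. The last claim follows from $2\sqrt{128}<23$. $\square$

*Proof of Theorem 4.4.* We have $\sum_k\nu_k\le1$, $\ b_k\le1+B\nu_k/2$ and $m_k\le\underline m+M\nu_k/2$. By the choice of $N$, both budgets are respected.

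Here $\theta=\frac1{5\sqrt\kappa}$ and $8\alpha\le3\sqrt{\hat\kappa/\kappa}$, so $\sqrt\kappa\,\underline m\le3(\sqrt\kappa+\omega\sqrt{\hat\kappa})$. Hence $\theta N/2\ge\Gamma/60-1/10$. The first term of (5) is therefore at most $3.2e^{0.1}\mathcal E^0e^{-\Gamma/60}\le4\mathcal E^0e^{-\Gamma/60}$.

For the second term, put $j=N-1-k$. Then
$$\frac1{b_k}\Big(1+\frac\omega{m_k}\Big)\le\frac2{B\nu_k}+\frac{4\omega}{BM\nu_k^2}\le\Big(1-\frac\theta8\Big)^{-2j}\frac{16}{\theta B}\Big(1+\frac{16\omega}{\theta M}\Big).$$
Since $1-\frac\theta2\le(1-\frac\theta4)(1-\frac\theta8)^2$, the second term of (5) is at most
$$\frac{2\gamma\sigma^2}n\cdot\frac4\theta\cdot\frac{16}{\theta B}\Big(1+\frac{16\omega}{\theta M}\Big)=\frac{128\sigma^2}{n\mu B}\Big(1+\frac{80\,\omega\sqrt\kappa}M\Big).\qquad\square$$

*Proof of Corollary 4.5.* Under (8), each of the three terms in (7) is at most $\varepsilon/21$, and $\mathcal E^N\le7V^N$. The method fits into $B+M$ rounds, so taking $B=M$ gives (2). $\square$

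## Appendix E. The Hard Chain

Throughout this appendix, $R=0$ and $\mathcal C$ is the erasure compressor.

**Lemma E.1.** *Let $1\le t\le n/2$ and $k\ge1$ be integers, and let $q\in(0,1]$, $A>0$ and $\lambda\ge2\mu$. Assume that*
$$\mu+6\lambda\le L,\qquad\mu+\frac{3n\lambda}t\le L_{\max},\qquad\pi:=t\cdot\min\Big\{1,\,q\Big\lfloor\frac{4B}k\Big\rfloor\Big\}\cdot\frac{\lfloor4M/k\rfloor}{1+\omega}\le\frac14.$$
*For all large enough $d$ and every $(B,M)$-algorithm, there is an instance satisfying Assumption 4.1, with $\mu$-strongly convex $f_i$ and $\mathcal E(0,0)\le3A$, whose oracles are unbiased with variance at most*
$$7\Big(\frac nt\Big)^2\sqrt{\lambda\mu}\,A\,\frac{1-q}q,$$
*and on which $\mathbf Ef(\hat x)-f^*\ge\frac A{16}\exp(-2k\sqrt{\mu/\lambda})$.*

*Proof.* Let $r\in[\frac12,1)$ solve $r/(1-r)^2=\lambda/\mu$. Equivalently, $r^{-1/2}-r^{1/2}=\sqrt{\mu/\lambda}$. Then
$$\log\frac1r\le\sqrt{\frac\mu\lambda},\qquad\frac1r-r=\sqrt{\frac\mu\lambda}\sqrt{4+\frac\mu\lambda}\le\sqrt{\frac{9\mu}{2\lambda}}\le\frac32.\tag{16}$$
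Put $X^2=\sum_{j\ge1}r^{2j}/(1-r)^2$.

Replacing $f_i$ by $a^2f_i(\cdot/a)$, and rescaling the oracle accordingly, preserves smoothness and strong convexity. It multiplies objective gaps, $\mathcal E(0,0)$ and variances by $a^2$. It therefore suffices to treat
$$A=\mu X^2=\frac{\lambda}{1/r-r}.\tag{17}$$

**Step 1: the functions.** Take a large integer $K\ge\max\{4,k,M+2\}$, and set $\eta=K^{-2}$ and $d'=\lfloor d/K\rfloor$. Let $v_1,\dots,v_K$ be independent uniformly random unit vectors supported on disjoint blocks of $d'$ coordinates. Put $v_{K+1}=0$ and $u_j=v_j-v_{j+1}$.

The function $\rho(x)=\sqrt{1+\|x\|^2}$ is convex, and both $\rho$ and $\nabla\rho$ are 1-Lipschitz. For $1\le j\le K$, define the convex function
$$\Phi_j(x)=\max_{s\in[0,1]}\Big\{s\langle u_j,x\rangle+(1-s)\eta\rho(x)-\frac{s^2}2\Big\}.$$
The unique maximizer $s_j(x)$ is the projection of $\langle u_j,x\rangle-\eta\rho(x)$ onto $[0,1]$. Consequently,
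$$\nabla\Phi_j(x)=\eta\nabla\rho(x)+G_j(x),\qquad G_j(x):=s_j(x)\big(u_j-\eta\nabla\rho(x)\big),\qquad\|G_j(x)\|^2\le3.$$

Let $I_i\subseteq\{1,\dots,K\}$ consist of the odd indices if $i\le t$, the even indices if $t<i\le2t$, and be empty otherwise. Set
$$f_i(x)=\frac\mu2\|x\|^2-\lambda\langle v_1,x\rangle+\frac{n\lambda}t\sum_{j\in I_i}\Phi_j(x).$$
Then $f(x)=\frac\mu2\|x\|^2-\lambda\langle v_1,x\rangle+\lambda\sum_{j=1}^K\Phi_j(x)$.

To check smoothness, let $I$ be the set of indices of one parity. The vectors $(u_j)_{j\in I}$ are orthogonal, so the map $x\mapsto(s_j(x))_{j\in I}$ is $\beta$-Lipschitz with $\beta=\sqrt2+\eta\sqrt K$. The difference of the gradients of $\sum_{j\in I}\Phi_j$ at $x$ and $y$ equals
$$\sum_{j\in I}\big(s_j(x)-s_j(y)\big)\big(u_j-\eta\nabla\rho(x)\big)+\eta\sum_{j\in I}\big(1-s_j(y)\big)\big(\nabla\rho(x)-\nabla\rho(y)\big).$$
Its norm is at most $(\beta^2+\eta K)\|x-y\|\le3\|x-y\|$. So $\nabla f_i$ is $(\mu+3n\lambda/t)$-Lipschitz and $\nabla f$ is $(\mu+6\lambda)$-Lipschitz, and Assumption 4.1 holds.

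**Step 2: the minimizer.** In this step, $o(1)$ refers to $K\to\infty$, uniformly in $d$ and in the vectors $v_j$. Let
$$\bar x=\sum_{j\le K}\frac{r^j}{1-r}v_j.$$
If $\eta$ were zero, we would have $s_j(\bar x)=r^j$ for $j<K$. The coefficient of $v_j$ in $\nabla f(\bar x)$ would then be $\mu\frac{r^j}{1-r}+\lambda(r^j-r^{j-1})=0$ for $j<K$. For $j=K$ it would be at most $\lambda r^K/(1-r)$ in absolute value.

Restoring $\eta=K^{-2}$ changes each $\nabla\Phi_j(\bar x)$ by at most $\eta(\sqrt2\rho(\bar x)+1)$, and $\rho(\bar x)\le1+X$. Hence
$$\|x^*-\bar x\|\le\|\nabla f(\bar x)\|/\mu=o(1).$$

We have $\nabla f_i(0)=-\lambda v_1$ and $n\hat L\ge L_{\max}\ge6\lambda$. By convexity, (16) and (17), for large $K$,
$$\mathcal E(0,0)\le\lambda\langle v_1,x^*\rangle+\frac\lambda6\le(1+r)A+\frac A4+o(1)\le3A.$$

Define
$$\operatorname{prog}(x)=\max\{j:|\langle v_j,x\rangle|>\eta\rho(x)/2\},\qquad\max\emptyset=0.$$
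Suppose $\operatorname{prog}(x)\le k$, and let $P$ be the orthogonal projection onto the span of $v_{k+1},\dots,v_K$. Then $\|P\bar x\|=r^kX-o(1)$, while
$$\|Px\|\le\sqrt K\eta\rho(x)\le K^{-3/2}\big(1+X+\|x-\bar x\|\big).$$
Since $\|x-\bar x\|\ge\|P\bar x\|-\|Px\|$, we obtain $\|x-x^*\|\ge r^kX-o(1)$, uniformly over such $x$. Fix $K$ so large that, by (11),
$$\operatorname{prog}(x)\le k\quad\Longrightarrow\quad f(x)-f^*\ge\frac A4r^{2k}.\tag{18}$$

**Step 3: the oracle.** If $j>\operatorname{prog}(x)$, then $\langle u_j,x\rangle\le\eta\rho(x)$, so $G_j(x)=0$. Called at $x$, the oracle of worker $i$ draws $\zeta\sim\mathrm{Be}(q)$, sets $l=\operatorname{prog}(x)$, and returns
$$\mu x-\lambda v_1+\frac{n\lambda}t\Big(|I_i|\,\eta\nabla\rho(x)+\sum_{j\in I_i,\,j<l}G_j(x)+\mathbf 1_{[l\in I_i]}\frac\zeta qG_l(x)\Big).\tag{19}$$
This vector has mean $\nabla f_i(x)$ and variance at most $3(n\lambda/t)^2(1-q)/q$. By (16) and (17), $3\lambda^2\le7\sqrt{\lambda\mu}A$, which gives the stated variance bound.

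The answer (19) involves only $v_1,\dots,v_{\max\{l,1\}}$, except that it also involves $v_{l+1}$ when $l\in I_i$ and $\zeta=1$.

**Step 4: epochs.** Divide a run into epochs $J=1,2,\dots$ as follows.

- At the start of an epoch, no worker is *informed*.
- During epoch $J$, a worker with $J\in I_i$ becomes informed when it draws $\zeta=1$.
- The epoch ends after a communication step in which some informed worker draws $\chi=1$.

The *level* $J_i$ of worker $i$ is $J+1$ if it is informed and $J$ otherwise. Levels never decrease, and they never exceed $M+2\le K$.

Draw all coins $\zeta$ and $\chi$ in advance, indexed by the epoch, the worker, and the position among the steps of that type within the epoch. Each coin is used at most once and its index is determined by the past, so the law of the run is unchanged.

Define the *truncated run* in the same way and with the same coins, but use
$$l=\max\{j\le J_i:|\langle v_j,x\rangle|>\eta\rho(x)/2\}$$
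in (19), where $J_i$ is the level just before the call.

In the truncated run, an answer involves only vectors $v_j$ whose index is at most the worker's level just after the call. The only case to check is $l=J_i\in I_i$ with $\zeta=1$. An informed worker has $J_i-1\in I_i$, and hence $J_i\notin I_i$. So the worker was not informed, $J_i=J$, and this call raises its level to $J+1$.

**Step 5: the two runs agree.** Fix $j\ge2$, the seed, all coins, and all vectors other than $v_j$. We claim that in the truncated run, as long as $J<j$, none of the following depends on $v_j$:

- the schedule and the levels;
- what the server has seen;
- what the workers with $J_i<j$ have seen.

The claim follows by induction on the steps. For a computation step, it follows from Step 4. In a communication step, a worker with $J_i\ge j$ is informed and $J=j-1$. Either all such workers draw $\chi=0$, and the server receives zero vectors from them, or epoch $j$ begins. Which case occurs does not depend on $v_j$.

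Consequently, for each of the at most $nB$ query points $x$, the vector $x\mathbf 1_{[J_i<j]}$ is independent of $v_j$. Here an unused query is set to zero. The same holds for $\hat x\mathbf 1_{[J<j]}$ at the end of the run.

For a fixed $x$ we have $\mathbf E\langle v_j,x\rangle^2\le\|x\|^2/d'\le\rho(x)^2/d'$. By Chebyshev's inequality,
$$\mathbf P\big(|\langle v_j,x\rangle|>\eta\rho(x)/2\big)\le\frac{4K^4}{d'}.$$
Take $d'\ge16(nB+1)K^5$, and apply a union bound over the points and over $j$. With probability at least $3/4$, every query of the truncated run has $\operatorname{prog}(x)\le J_i$, and its output has $\operatorname{prog}(\hat x)\le J$. On this event the truncation never changes $l$, so the true and truncated runs coincide.

**Step 6: few epochs are completed.** For $J\le k$, let $E_J$ be the event that some worker with $J\in I_i$ has both

- a one among its first $\lfloor4B/k\rfloor$ oracle coins of epoch $J$, and
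- a one among its first $\lfloor4M/k\rfloor$ compressor coins of epoch $J$.

By independence and a union bound, $\mathbf P(E_J)\le\pi\le1/4$.

If epoch $J$ is completed and $E_J$ fails, that epoch contains more than $4B/k$ computation steps or more than $4M/k$ communication steps. There are at most $k/4+k/4$ such epochs. So completing $k$ epochs requires at least $k/2$ of the events $E_1,\dots,E_k$. By Markov's inequality, this has probability at most $1/2$.

Combining this with Step 5, the true run has $\operatorname{prog}(\hat x)\le k$ with probability at least $1/4$. By (18) and (16), its expected error is at least $\frac A{16}\exp(-2k\sqrt{\mu/\lambda})$. This expectation includes the choice of $v_1,\dots,v_K$, so some fixed choice satisfies the same bound. $\square$

## Appendix F. Proofs of Theorem 5.2 and Corollary 5.3

*Proof of Theorem 5.2.* Fix an algorithm, and let $\mathrm{err}$ be its worst expected error over the admissible instances. We use five families of instances.

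In the first two, $s=\pm1$ is a uniform random sign and $f(x)=\frac\mu2\|x\|^2-s\mu a\langle e_1,x\rangle$, where $e_1$ is the first coordinate vector. For any fixed $x$, the average of $f(x)-f^*$ over $s$ is at least $\mu a^2/2$. In both families, $\mathcal E(0,0)\le\frac32\mu a^2$.

**(a) Sampling.** Let $f_i=f$, with oracle $\mu x-s\mu a\,e_1\zeta/q$, where $\zeta\sim\mathrm{Be}(q)$ and $q=\frac1{2nB}$. Choose
$$\mu a^2=\frac12\min\Big\{\varepsilon_0,\frac{\sigma^2}{n\mu B}\Big\}.$$
The variance is at most $\mu^2a^2/q\le\sigma^2$. With probability at least $1/2$ all $nB$ coins vanish, and then $\hat x$ does not depend on $s$. Thus
$$\mathrm{err}\ge\frac18\min\Big\{\varepsilon_0,\frac{\sigma^2}{n\mu B}\Big\}.\tag{20}$$

**(b) A worker that is never heard.** Let $\omega>0$ and use exact gradients. Take $f_1(x)=\frac\mu2\|x\|^2-ns\mu a\langle e_1,x\rangle$ and $f_i(x)=\frac\mu2\|x\|^2$ for $i>1$, with $\mu a^2=\varepsilon_0/2$. All messages of worker 1 are erased with probability at least $(\frac\omega{1+\omega})^M\ge e^{-M/\omega}$. Hence $\mathrm{err}\ge\frac{\varepsilon_0}4e^{-M/\omega}$.

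**(c) A chain shared by many workers.** Apply Lemma E.1 with
$$t=\lfloor n/2\rfloor,\qquad\lambda=L/10,\qquad q=1,\qquad A=\varepsilon_0/3,\qquad k=4\min\{B,M\}+1.$$
The conditions on $\lambda$ hold because $n/t\le3$ and $\mu\le L/20$. Also $\pi=0$. We obtain
$$\mathrm{err}\gtrsim\varepsilon_0\exp\big(-26\min\{B,M\}/\sqrt\kappa\big).$$

**(d) A chain held by two workers.** Let $\omega>0$. If $L_{\max}\ge20n\mu$, apply Lemma E.1 with
$$t=1,\qquad\lambda=\frac{L_{\max}}{10n}\in\Big[2\mu,\frac L{10}\Big],\qquad q=1,\qquad A=\frac{\varepsilon_0}3,\qquad k=\Big\lceil\frac{16M}{1+\omega}\Big\rceil.$$
Here $\pi\le1/4$ and $\lambda/\mu\ge\hat\kappa/11$, so
$$\mathrm{err}\gtrsim\varepsilon_0\exp\big(-107M/(\omega\sqrt{\hat\kappa})\big).$$
If $L_{\max}<20n\mu$, then $\hat\kappa<21$, and the same bound follows from (b).

Since $\min\{\frac B{\sqrt\kappa},\frac M{\sqrt\kappa},\frac M{\omega\sqrt{\hat\kappa}}\}\le2\Gamma$, parts (c) and (d) together give, for every $\omega\ge0$,
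$$\mathrm{err}\gtrsim\varepsilon_0e^{-214\Gamma}.\tag{21}$$

**(e) A noisy chain.** Let $\sigma>0$. Take $t$ and $\lambda$ as in (c), and
$$k=\lceil\sqrt\kappa\rceil,\qquad q=\min\Big\{1,\frac{(1+\omega)\kappa}{32nBM}\Big\}.$$
Then
$$\pi\le\frac n2\cdot\frac{16qBM}{(1+\omega)\kappa}\le\frac14,\qquad 2k\sqrt{\mu/\lambda}\le8.$$
The variance bound of Lemma E.1 is at most $20\mu\sqrt\kappa A(1-q)/q$. If $q=1$, it vanishes and we take $A=\varepsilon_0/3$. Otherwise we take $A=\min\{\frac{\varepsilon_0}3,\frac{q\sigma^2}{20\mu\sqrt\kappa}\}$. In both cases the instance is admissible, and
$$\mathrm{err}\ge\frac{e^{-8}}{16}\min\Big\{\frac{\varepsilon_0}3,\ \frac{(1+\omega)\sqrt\kappa\,\sigma^2}{640\,n\mu BM}\Big\}.\tag{22}$$
For $\sigma=0$, inequality (22) is trivial.

The largest of the bounds (20), (21) and (22) is at least the right-hand side of (9) for a small enough absolute constant $c_1$. $\square$

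*Proof of Corollary 5.3.* Since $\varepsilon<c_1\varepsilon_0$, the second entry of the minimum in (9) must be at most $\varepsilon/c_1$. Therefore
$$214\Gamma\ge\Lambda-\log(1/c_1)\ge\Lambda/2,\qquad B\ge c_1S,\qquad BM\ge c_1\omega\sqrt\kappa S.$$
These are the conditions (8). An algorithm using $T$ rounds is a $(T,T)$-algorithm, which gives the lower bound in (2). $\square$

## Appendix G. Proof of Theorem 6.1

**Stages.** Let $\mu_s=2^{-s}L$, and let $\bar s$ be the first index with $\mu_{\bar s}D^2\le\varepsilon/2$. Then $\mu_{\bar s}D^2>\varepsilon/4$ and $\bar s\le2+\log_2\kappa_\varepsilon$.

Stage $s=0,\dots,\bar s$ applies Theorem 4.4 to the functions $f_i+\frac{\mu_s}2\|\cdot-x^0\|^2$. They satisfy Assumption 4.1 with constants $(\mu_s,2L,2L_{\max})$. We mark the quantities of this problem by a subscript $s$.

Stage $s\ge1$ starts from the output $(x,h)$ of stage $s-1$, with $h_i$ replaced by $h_i+(\mu_s-\mu_{s-1})(x-x^0)$. This replacement leaves the difference between each shift and the corresponding local gradient unchanged.

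**Error passed between stages.** We have $F\le F_s\le F_{s-1}$, $\ F^*\le F_s^*\le F^*+\mu_sD^2/2$ and $\hat L_{s-1}\le2\hat L_s$. So the errors (3) at the input and output of the stages satisfy
$$\mathcal E_s^{\rm in}\le2\mathcal E_{s-1}^{\rm out}+\mu_{s-1}D^2/2\quad(s\ge1),\qquad\mathcal E_0^{\rm in}\le e^{\Lambda_0}\mu_0D^2.$$

We show by induction that $\mathbf E\mathcal E_s^{\rm out}\le\mu_sD^2$. For $s\ge1$, the induction hypothesis gives $\mathbf E\mathcal E_s^{\rm in}\le5\mu_sD^2$. Put $\Lambda_s=1$ for $s\ge1$, and $S_s=\sigma^2/(n\mu_s^2D^2)$. Apply (7) conditionally on the input of the stage, together with $\mathcal E\le7V$. It suffices that the budgets of stage $s$ satisfy
$$B_s\gtrsim\sqrt{\kappa_s}\Lambda_s+S_s,\qquad M_s\gtrsim\big(\sqrt{\kappa_s}+\omega\sqrt{\hat\kappa_s}\big)\Lambda_s,\qquad B_sM_s\gtrsim\omega\sqrt{\kappa_s}S_s.\tag{23}$$

**Budgets.** Let $\beta_s=2^{(s-\bar s)/2}$. Then $\kappa_0=2$, $\hat\kappa_0\le3$, and
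$$\sqrt{\kappa_s}\lesssim\beta_s\sqrt{\kappa_\varepsilon},\qquad\sqrt{\hat\kappa_s}\lesssim1+\beta_s\sqrt{\frac{L_{\max}D^2}{n\varepsilon}},\qquad S_s\lesssim\beta_s^4S_\varepsilon.$$
Under the hypotheses of the theorem, (23) therefore holds for
$$B_s=\Big\lceil\frac{\beta_sB}8+C\Lambda_s\Big\rceil,\qquad M_s=\Big\lceil\frac{\beta_sM}8+C(1+\omega)\Lambda_s\Big\rceil,$$
where $C$ is a large absolute constant. We have $\sum_s\beta_s\le4$ and $\bar s\le2+\log_2\kappa_\varepsilon\lesssim\sqrt{\kappa_\varepsilon}$. So $\sum_sB_s\le B$ and $\sum_sM_s\le M$, once the constants in the hypotheses are large enough compared with $C$.

The output $\hat x$ of the last stage satisfies
$$\mathbf EF(\hat x)-F^*\le\mathbf E\mathcal E_{\bar s}^{\rm out}+\frac{\mu_{\bar s}D^2}2\le\varepsilon.$$

**Necessity.** Apply Corollary 5.3 with $\varepsilon_0=\varepsilon/c_1^2$ and $\mu=2\varepsilon_0/D^2$. The requirement $L\ge20\mu$ holds when $\kappa_\varepsilon\ge40/c_1^2$. By (11), the hard instances satisfy $\|x^*\|\le D$, so they belong to the convex class with $x^0=0$. Substituting this $\mu$ into (8) gives the claimed terms. $\square$
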